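# THE LOW DEADLOCKS OF A RANDOM SYMMETRIC GAME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Gelashvili, Tutberidze and Iordanishvili solves a symmetric matrix game by a descent that can stall at *deadlocks*. We determine how close deadlocks come to being optimal when the $n\times n$ payoff matrix has independent standard Gaussian entries above the diagonal. The best response against the $j$-th lowest non-optimal deadlock is of order $n^{-7/2}\log^3(2j)$ in probability, simultaneously for all $1\le j\le e^{cn}$. Multiplied by $n^{7/2}$, any fixed number of the lowest values converge jointly in distribution to an explicit limit.

*Mathematics Subject Classification.* 90C05, 91A05, 60D05, 60B20.

*Key words and phrases.* Symmetric matrix game, deadlock, Brown–von Neumann equation, random polyhedron, near-optimal vertex.

## 1. Introduction

Many methods of linear programming first approach the optimum and then jump to a vertex. The jump is certain to give an exact solution once the current point is better than every non-optimal vertex. It is therefore useful to know how good the non-optimal vertices can be, and how many good ones there are.

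For symmetric games a method of this kind was proposed in [1]. It alternates a piecewise linear descent with the differential equation of Brown and von Neumann [2]. It terminates because the descent can stall in only finitely many places, called deadlocks. The largest test in [1] is a random skew-symmetric matrix, which suggests a question: *at what heights do the deadlocks of a random symmetric game lie?*

In the present paper we answer this question for Gaussian games. We find the limit law of the lowest deadlocks, and the heights of the first $e^{cn}$ deadlocks up to constant factors.

Throughout, $A$ is a skew-symmetric $n\times n$ matrix and $Y$ is the simplex of mixed strategies. The best response $f(y)=\max_i(Ay)_i$ is called the *height* of $y$. It is nonnegative and vanishes exactly at optimal strategies. The game is *Gaussian* if the entries above the diagonal are independent $N(0,1)$ variables. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbf 1_S$ for the indicator vector of $S$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

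## 2. Idea of the Alternating Method and What Is Known About It

Divide $Y$ into *cells* on which the support of $y$ and the set of best replies are fixed. The function $f$ is linear on each cell. If it is not constant there, the *descent* of [1] moves at unit speed in the steepest direction within the cell, until it enters a cell of lower dimension. Cells on which $f$ is constant are the *deadlocks* (see Definition 5.3 and Proposition 6.1 of [1]). Every descent ends in a deadlock after at most $n-1$ segments.

To leave a non-optimal deadlock one follows the Brown–von Neumann equation

$$\dot y=(Ay)_+-\varphi y,\qquad \varphi=\mathbf 1^T(Ay)_+ .\tag{1}$$

The quantity $\rho=|(Ay)_+|$ satisfies $\dot\rho=-\varphi\rho\le-\rho^2$, so $f(y(t))<1/t$.

The closest earlier results known to us are the following.

1. The number of deadlocks is finite [1]. No estimate of their heights is given there.
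2. For linear programs with independent Gaussian perturbations, inverse polynomial accuracy suffices for exact rounding (Spielman and Teng [3]). Anagnostides and Sandholm [4] proved an inverse polynomial error bound for perturbed games. These results allow arbitrary bounded means, but they are one-sided, do not identify the exponent, and do not cover skew-symmetric perturbations.
3. Ben-Hur, Feinberg, Fishman and Siegelmann [5] found a scaling law for the convergence rate of a flow solving Gaussian linear programs.
4. For random games, the distribution of the optimal support is known in the symmetric case (Brandl [6]). For independent entries, the order and the limit law of the value are found in [7] and [8]. These results describe the optimum itself.

## 3. The Results and the Idea of Their Proof

Almost surely a Gaussian game has a unique optimal strategy and all its deadlocks are single points (Proposition 5.1 and Corollary 5.3). Let $0<\delta_1\le\delta_2\le\cdots$ be the heights of the non-optimal deadlocks, and let $N(\varepsilon)$ be the number of them that do not exceed $\varepsilon$. Thus $\delta_1$ is the largest number such that the descent alone solves the game from every strategy of smaller height.

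**Theorem 3.1.** *For a Gaussian game and any $1\le K\le n$, with probability at least $1-C/K$,*

$$e^{cK}\le N\big(K^3n^{-7/2}\big)\le e^{CK}.$$

To describe the limit law, take three independent objects:

- the points $\Gamma_1<\Gamma_2<\cdots$ of a Poisson process of rate 1 on $(0,\infty)$;
- the points $\tau_1<\tau_2<\cdots$ of the determinantal process on $(0,\infty)$ with kernel $\frac{\sin\pi(s-t)}{\pi(s-t)}-\frac{\sin\pi(s+t)}{\pi(s+t)}$;
- independent standard Gaussian variables $g_{ja},g'_{ja}$, where $j,a\ge1$.

Define the infinite skew-symmetric matrices

$$Z_{ab}=\sum_{j\ge1}\frac{g_{ja}g'_{jb}-g'_{ja}g_{jb}}{\tau_j},\qquad B_{ab}=\frac{Z_{ab}}{\Gamma_a\Gamma_b}.$$

A *vertex of $B$* is a vector $x\ge0$ with finite nonempty support $U$ such that $\mathbf 1+Bx\ge0$, with equality on a set $V$ for which $B_{VU}$ is square and invertible. Its height is $\sum_a x_a$.

**Theorem 3.2.** *Almost surely the heights of the vertices of $B$ form a sequence $0<\Delta_1\le\Delta_2\le\cdots$ tending to infinity. For Gaussian games and every fixed $j$, as $n\to\infty$,*

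$$n^{7/2}(\delta_1,\dots,\delta_j)\ \longrightarrow\ \frac{\pi^3}{\sqrt2}\,(\Delta_1,\dots,\Delta_j)$$

*in distribution. Moreover, $\Delta_1=\min_{a<b}\Gamma_a\Gamma_b/|Z_{ab}|$.*

**Corollary 3.3.** *For every $\kappa>0$ there is $C_\kappa$ such that, for all large $n$, a Gaussian game satisfies with probability at least $1-\kappa$*

$$C_\kappa^{-1}\,\frac{\log^3(2j)}{n^{7/2}}\le\delta_j\le C_\kappa\,\frac{\log^3(2j)}{n^{7/2}}\qquad\text{for all }1\le j\le e^{cn}.$$

The proofs use the simplex tableau at the optimum. In suitable units its smallest basic variables have sizes about $1,2,3,\dots$. About $K$ of them take part in a low deadlock. Each contributes a product of two numbers of size $K$, so the height is about $K^3$. An exponent 3 was predicted by Aldous and Percus [9] for near-optimal matchings and tours. The main difficulty here is to show that the many large basic variables do not increase the count by more than $e^{CK}$.

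## 4. Geometrical Interpretation of Deadlocks

Cells are the projections of the relative interiors of the bounded faces of the epigraph $\{(y,v):y\in Y,\ Ay\le v\mathbf 1\}$. Deadlocks correspond to horizontal faces, including all vertices.

Call the game *regular* if there is $p\in Y$, with support $S$, such that $q=-Ap$ vanishes on $S$, is positive on the complement $\bar S$, and $\ker A_{SS}$ is spanned by $p_S$. Then $p$ is the only optimal strategy. Indeed, if $y\in Y$ and $Ay\le0$, then $0\ge p^TAy=q^Ty\ge0$, so $y_{\bar S}=0$ and $A_{SS}y_S=0$.

In a regular game $k=|S|=2l+1$ is odd, and

$$A_{SS}=n^{-1/2}\sum_{j=1}^l\sigma_j\big(o_jo_j'^T-o_j'o_j^T\big),\qquad 0<\sigma_1\le\dots\le\sigma_l,\tag{2}$$

where the $o_j,o_j'$ form an orthonormal basis of $p_S^\perp\subset\mathbb R^S$. Listing the $S$-coordinates first, put

$$\xi=(n^2p_S,\ n^{3/2}q_{\bar S}),\qquad \psi_j=(\sqrt n\,o_j,\ A_{S\bar S}^To_j),\qquad \psi'_j=(\sqrt n\,o'_j,\ A_{S\bar S}^To'_j).$$

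Define the $n\times n$ matrices

$$M=\sum_j\sigma_j^{-1}\big(\psi_j\psi_j'^T-\psi_j'\psi_j^T\big),\qquad R=I-n^{-2}\mathbf 1_S\xi^T,$$

$$T_0=n^{-2}\big(\mathbf 1_{\bar S}\xi^T-\xi\mathbf 1_{\bar S}^T\big)-n^{-1/2}A_{\bar S\bar S},\qquad T=R^TMR+T_0,$$

where $A_{\bar S\bar S}$ is padded with zeros. The *tableau* $T$ is skew-symmetric. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $A^0=\Pi A\Pi$.

**Proposition 4.1.** *The epigraph of a regular game is affinely isomorphic to*

$$P=\{\eta\in\mathbb R^n:\ \eta\ge0,\ \ z=\xi+T\eta\ge0\},$$

*and $n^{7/2}v=\xi^T\eta$ under this isomorphism. The matrix $T$ depends only on $S$ and $A^0$.*

*Proof.* For $\mathbf 1^Ty=1$ and $v\in\mathbb R$, put $\tilde y=n^2y$ and $\tilde s=n^{3/2}(v\mathbf 1-Ay)$. Let $\eta=(\tilde s_S,\tilde y_{\bar S})$ and $z=(\tilde y_S,\tilde s_{\bar S})$. With $F=[\,I\ \ n^{-1/2}A_{S\bar S}\,]$ we have $\xi=n^2F^Tp_S$, and the definitions become

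$$n^{-1/2}A_{SS}\tilde y_S=n^{3/2}v\mathbf 1-F\eta,\qquad z=F^T\tilde y_S+n^{3/2}v\mathbf 1_{\bar S}-n^{-1/2}A_{\bar S\bar S}\eta .$$

The first equation is solvable exactly when its right side is orthogonal to $p_S$, that is, when $n^{7/2}v=\xi^T\eta$. The right side then equals $-FR\eta$, and (2) gives $F^T\tilde y_S=MR\eta+\beta\xi$ for a scalar $\beta$. The condition $\mathbf 1^T\tilde y=n^2$ gives

$$\beta=1-n^{-2}\mathbf 1_S^TMR\eta-n^{-2}\mathbf 1_{\bar S}^T\eta.$$

So every $\eta$ comes from exactly one $(y,v)$, and $z=\xi+T\eta$.

Finally, $T$ is determined by $S$ and the space of increments

$$\{(\Delta\tilde y,\Delta\tilde s):\ \mathbf 1^T\Delta\tilde y=0,\ \ \Delta\tilde s+n^{-1/2}A\Delta\tilde y\in\mathbb R\mathbf 1\},$$

and this space depends only on $A^0$. □

## 5. Distribution of the Data. Estimates for the Tableau

In this section and the next the game is Gaussian. The distribution of $S$ in the following proposition, and the use of sign symmetry, are from [6].

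**Proposition 5.1.** *The game is almost surely regular, and $S$ is uniform among the sets of odd size. Given $S$, the data can be generated as follows.*

- *Take independent variables $\gamma_a\sim|N(0,1)|$. Put $p_S=\gamma_S/\sum_{a\in S}\gamma_a$ and $q_{\bar S}=|p|\gamma_{\bar S}$.*
- *Take a uniformly random orthonormal basis $o_j,o_j'$ of $p_S^\perp$.*
- *Independently of these and of each other, take standard Gaussian vectors $A_{S\bar S}^To_j$ and $A_{S\bar S}^To_j'$, a Gaussian game $A_{\bar S\bar S}$, and the list $(\sigma_j/\sqrt n)$ of distinct positive singular values of a Gaussian game of order $k$.*

*Proof.* Fix a set $S$ of odd size. By orthogonal invariance, $A_{SS}$ can be written as in (2), where the $o_j,o_j'$ and a unit kernel vector $o_0$ form a uniform orthonormal basis independent of $\sigma$. The coordinates of $A_{S\bar S}$ in this basis are independent standard Gaussians.

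Up to a null set, the game is regular with support $S$ exactly when all $n$ coordinates of $(o_0,A_{S\bar S}^To_0)$ have the same sign. This has probability $2^{1-n}$. These $2^{n-1}$ events are disjoint by uniqueness of the optimum, so one of them occurs almost surely. Conditioning on it gives the description. □

The vector $\xi$ and the matrix $T$ are dependent. The next proposition replaces independence. Let $\mu$ be an auxiliary variable, independent of everything else, with density proportional to $\mu^{n-1}e^{-n\mu}$ on $(0,\infty)$. Define $\mathcal Lu=n^{-1/2}A^0u_S+\Pi u_{\bar S}$, padding $u_S$ and $u_{\bar S}$ with zeros.

**Proposition 5.2.** *Given $A^0$ and $S$, the vector $\hat\xi=\mu\xi$ has density proportional to $e^{-H}$ on $(0,\infty)^n$, where*

$$H(u)=\frac{|\mathcal Lu|^2}{2n^2\mu(u)^2}+n\mu(u),\qquad \mu(u)=n^{-2}\mathbf 1_S^Tu .$$

*Proof.* The vector $b=A\mathbf 1/\sqrt n$ is standard Gaussian in $\mathbf 1^\perp$ and independent of $A^0$. Suppose that $p,q$ are supported on $S,\bar S$ and $\mathbf 1^Tp=1$. Since $p^T(Ap+q)=0$, the equation $Ap+q=0$ is equivalent to $\Pi(Ap+q)=0$, that is, to $b=-\mathcal L\xi/n$.

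Thus, up to a null set, the support is $S$ exactly when $b$ lies in the image of $\{\xi>0:\mathbf 1_S^T\xi=n^2\}$. This is an affine map between spaces of dimension $n-1$, so it is invertible whenever the event has positive conditional probability. Hence $\xi$ has density proportional to $\exp(-|\mathcal L\xi|^2/2n^2)$ on that set. The Jacobian of $(\mu,\xi)\mapsto\mu\xi$ is proportional to $\mu^{n-1}$, which proves the claim. □

**Corollary 5.3.** *Almost surely the deadlocks correspond exactly to the vertices of $P$.*

*Proof.* The direction of any edge of $P$ belongs to a finite list determined by $T$. By Propositions 4.1 and 5.2, $\xi$ is almost surely orthogonal to none of them. So no edge is horizontal. □

We use classical facts about Gaussian matrices [10]. Let $\mathcal K$ be the Hermite kernel of order $k$ for the weight $e^{-s^2/2}$. Given $S$, the numbers $\sigma_j/\sqrt n$ form a determinantal process on $(0,\infty)$ with kernel $\mathcal K(s,t)-\mathcal K(s,-t)$. One has $\mathcal K(s,s)\le C\sqrt k$ everywhere. For $0<s\le\sqrt k$ one has $\mathcal K(s,s)\ge c\sqrt k$ and $|\mathcal K(s,-s)|\le C/s$. In the variable $s\sqrt k/\pi$, the kernel $\mathcal K$ converges locally uniformly to the sine kernel.

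**Lemma 5.4.** *For $C\le t\le cn$ the following hold with probability at least $1-C/t$.*

(a) *$n/3\le k\le2n/3$, $\ 1/2\le\mu\le2$, $\ \|A\|\le3\sqrt n$, $\ |\xi|\le Cn^{3/2}$, and $\|R\|+\|T_0\|\le C$.*

(b) *At least $t$ indices $a\in\bar S$ have $\xi_a\le Ct$. Also $\sum_a\phi(\xi_a/t)\le Ct$, where $\phi(u)=(1+u)^{-1}\log^{-2}(e+u)$.*

(c) *The number of $\sigma_j\le t$ lies between $c_1t$ and $C_1t$, and*

$$\sum_{\sigma_j>t}\sigma_j^{-2}\le C/t,\qquad \sum_{\sigma_j\le t}\log(t/\sigma_j)\le Ct .$$

*Proof.* Chebyshev's inequality and the usual bound on the norm of a Gaussian matrix give (a), together with $cn\gamma_a\le\xi_a\le Cn\gamma_a$ for all $a$, with probability $1-C/n$. Part (b) is then Chebyshev's inequality for sums of independent bounded variables with total mean of order $t$.

If $n/3\le k\le 2n/3$, the intensity of the points $\sigma_j$ is at most $C$, and is at least $c$ on $[C,n/2]$. For a determinantal process with symmetric kernel and a function $g\ge0$, the variance of $\sum g(\sigma_j)$ is at most $\mathbb E\sum g(\sigma_j)^2$. Chebyshev's inequality gives (c). □

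For a bounded set $X$ put $r(X)=\sup_{\eta\in X}|\eta|$ and $w(X)=\mathbb E\sup_{\eta\in X}|g^T\eta|$, where $g$ is a standard Gaussian vector. A linear map increases each of these by a factor of at most its norm. For a standard Gaussian matrix $W$ with $j$ rows and $t\ge1$, Chevet's inequality with Gaussian concentration, and the matrix deviation inequality (see [11]), give

$$\Big\|\sup_{\theta\in X',\,\eta\in X}|\theta^TW\eta|\Big\|_{L^t}\le C\big(w(X')r(X)+r(X')w(X)+\sqrt t\,r(X')r(X)\big),\tag{3}$$

$$\sup_{\eta\in X}\Big||W\eta|-\sqrt j\,|\eta|\Big|\le C\big(w(X)+\sqrt t\,r(X)\big)\quad\text{with probability at least }1-2e^{-t}.\tag{4}$$

For weights $\omega_a\ge0$, the inequality $|g_a|\le\omega_a+(|g_a|-\omega_a)_+$ gives

$$w\Big(\Big\{\eta:\ |\eta|\le1,\ \sum\omega_a|\eta_a|\le\sqrt K\Big\}\Big)\le\sqrt K+\Big(\sum e^{-\omega_a^2/2}\Big)^{1/2}.\tag{5}$$

Call a set $X\subset\mathbb R^n$ *$t$-narrow* if it is determined by $(S,\gamma,\mu)$ and satisfies $r(X)\le1$ and $w(X)\le\sqrt t$. We also apply the following results to sets that satisfy these bounds up to an absolute factor outside an exceptional event. For this we rescale the set, and replace it by $\{0\}$ when the bounds fail.

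Split $M=M_{\le t}+M_{>t}$ according to whether $\sigma_j\le t$. Let $\Psi_t$ have rows $\psi_j,\psi_j'$ for $\sigma_j\le t$, and put

$$h_t(\eta)=\big(\sigma_j^{-1}\psi_j'^TR\eta,\ -\sigma_j^{-1}\psi_j^TR\eta\big)_{\sigma_j\le t}.$$

Then

$$T\eta=R^T\Psi_t^Th_t(\eta)+R^TM_{>t}R\eta+T_0\eta .\tag{6}$$

**Lemma 5.5.** *Let $C\le t\le cn$, and let $X,X'$ be $t$-narrow. With probability at least $1-C/t$,*

$$|\theta^TM_{>t}\eta|\le C,\qquad|\Psi_t\eta|\le C\sqrt t\qquad(\theta\in X',\ \eta\in X).$$

*Proof.* Condition on $(S,\gamma,\mu,\sigma)$, with $k$ and $\sigma$ as in Lemma 5.4. Let $\Phi$ have rows $\psi_j$, let $\Phi'$ have rows $\psi'_j$, and let $D=\operatorname{diag}(\sigma_j^{-1}1_{\sigma_j>t})$. Then

$$M_{>t}=\Phi^TD\Phi'-\Phi'^TD\Phi,\qquad\|D\|\le1/t,\qquad\|D\|_{HS}\le C/\sqrt t.$$

We use a known comparison of orthogonal and Gaussian matrices (cf. [12]). If $O$ is the orthogonal polar factor of a standard Gaussian $d\times d$ matrix $W$, then $O$ is uniform and $\mathbb E[W\mid O]=c_d\sqrt d\,O$ with $c_d\ge c$. Given $\Phi$, the $o'_j$ form a uniform basis of a space of dimension $l\ge cn$. After adding independent Gaussian noise to equalize variances, $\Phi'$ is therefore a conditional expectation of $CW'$, with $W'$ a standard Gaussian matrix. In the same way $\Phi$ and $\Psi_t$ are conditional expectations of bounded multiples of standard Gaussian matrices.

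By Jensen's inequality, first in $\Phi'$ and then in $\Phi$, it suffices to bound the $L^t$ norm of $\sup|\theta^TW^TDW'\eta|$ for independent standard Gaussian $W,W'$. Put $X''=DW'X$. Given $W'$, (3) bounds this norm by $C(w(X'')+\sqrt t\,r(X''))$. Applying (3) to $W'$ gives

$$\|r(X'')\|_{L^t}\le C\big(\|D\|_{HS}+\sqrt t\,\|D\|\big)\le C/\sqrt t,\qquad \|w(X'')\|_{L^t}\le C\sqrt t\ \mathbb E|Dg|\le C.$$

So the norm is at most $C$. The transposed term is treated in the same way. Since $\Psi_t$ has at most $2C_1t$ rows, (3) also bounds the $L^t$ norm of $\sup_X|\Psi_t\eta|$ by $C\sqrt t$. Markov's inequality completes the proof. □

**Proposition 5.6.** *Let $C\le K\le cn$, and let $X'$ be $K$-narrow. With probability at least $1-C/K$, every $\eta\in P$ with $\xi^T\eta\le K^3$ satisfies*

$$|\eta|\le CK^{3/2},\qquad\sup_{\theta\in X'}|\theta^TT\eta|\le CK^{3/2}.$$

*Proof.* We discard a bounded number of events of probability at most $C/K$. Put

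$$X=\Big\{\eta:\ |\eta|\le1,\ \sum\xi_a|\eta_a|\le K^{3/2}\Big\}.$$

By (5) and Lemma 5.4(b), $w(X)\le C\sqrt K$. We choose two large constants $L_1\le L_2$, in this order, and then take $K/n$ small.

*Step 1: a lower bound for $h_t$.* Let $j=\lceil c_1L_1K\rceil$, so that $\sigma_j\le L_1K$. Let $Q$ be the projection of $\mathbb R^S$ onto $p_S^\perp$. We can generate $\psi_1,\dots,\psi_j$ from a standard Gaussian $j\times n$ matrix $W=[W_S\ W_{\bar S}]$, taking $o_1,\dots,o_j$ to be the rows of $(W_SQW_S^T)^{-1/2}W_SQ$. Then

$$(\psi_i^TR\eta)_{i\le j}=W\eta'+\mathcal EW_S\eta'_S,\qquad \eta'=\big(\sqrt{n/(2l)}\,Q(R\eta)_S,\ \eta_{\bar S}\big),$$

where $\mathcal E=(W_SQW_S^T/2l)^{-1/2}-I$. By (4), $\|\mathcal E\|\le C\sqrt{j/n}$.

The map $\eta\mapsto\eta'$ has bounded norm. For $\eta\in X$, both $|R\eta-\eta|$ and $|\eta_S-Q\eta_S|=|p^T\eta|/|p|$ are at most $(K/n)^{3/2}$. Hence $|\eta'|\ge1/2$ for unit vectors $\eta\in X$. By (4), the displayed vector then has norm at least

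$$\sqrt j/2-C\sqrt K-Cj/\sqrt n\ge\sqrt j/4,$$

provided $L_1$ is large. Fix such an $L_1$. Dividing by $\sigma_j$, we obtain

$$|h_t(\eta)|\ge c_2/\sqrt K\qquad(\eta\in X,\ |\eta|=1,\ t\ge L_1K).\tag{7}$$

*Step 2: feasibility.* Put $t=L_2K$. Until $L_2$ is fixed, the constants $C$ do not depend on it. Let $E$ consist of the $\lceil C_2t\rceil$ indices of $\bar S$ with the smallest $\xi_a$, so that $|\xi_E|\le Ct^{3/2}$.

The columns of $\Psi_t$ in $E$ form a standard Gaussian matrix with at most $2C_1t$ rows. If $C_2$ is a large absolute constant, its norm is at most $2\sqrt{|E|}$. For a fixed unit vector $h$, the negative part of $(\Psi_t^Th)_E$ has norm at least $\sqrt{|E|}/2$ with probability $1-e^{-c|E|}$. A $1/8$-net with at most $17^{2C_1t}$ points therefore gives

$$\big|\big((\Psi_t^Th)_E\big)_-\big|\ge\sqrt t\,|h|\qquad\text{for all }h.$$

Since $|\mathbf 1_S^T\Psi_t^Th|\le n|h|$, applying $R^T$ changes $(\Psi_t^Th)_E$ by at most $|\xi_E||h|/n\le\sqrt t\,|h|/2$.

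Now let $\eta\in P$ and $\xi^T\eta\le K^3$. Put $\alpha=\max(|\eta|,K^{3/2})$, so that $\eta/\alpha\in X$. Apply Lemma 5.5 to the images under $R$ of $X$ and of the unit ball of $\mathbb R^E$. It shows that the last two terms of (6) have norm at most $C\alpha$ on $E$. As $T\eta\ge-\xi$, we get

$$\tfrac12\sqrt t\,|h_t(\eta)|\le C\alpha+Ct^{3/2}.\tag{8}$$

If $\alpha=|\eta|$, the left side is at least $c_2\sqrt{L_2}\,\alpha/2$ by (7). Fixing $L_2$ large, we conclude that $\alpha\le CK^{3/2}$ in every case. Then (8) gives $|h_t(\eta)|\le CK$. Finally, (6) and Lemma 5.5 give, for $\theta\in X'$,

$$|\theta^TT\eta|\le|\Psi_tR\theta|\,|h_t(\eta)|+C\alpha\le CK^{3/2}.\qquad\square$$

## 6. Counting of Deadlocks. Passage to the Limit

We call $\xi^T\eta$ the *level* of a point $\eta\in P$.

**Proposition 6.1.** *For integers $C\le K\le cn$, with probability at least $1-C/K$, the polyhedron $P$ has at least $e^{cK}$ vertices of level at most $CK^3$.*

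*Proof.* We first recall why $\eta\mapsto(\eta_az_a)_a$ maps $P$ onto $[0,\infty)^n$ (cf. [13]). Its components sum to $\xi^T\eta$, so the map is proper. Where $\eta,z>0$, its derivative $\operatorname{diag}(z)+\operatorname{diag}(\eta)T$ is invertible, because $T$ is skew-symmetric. The image therefore contains the open orthant, and it is closed.

Take a set $E$ of $K$ indices with $\xi_a\le CK$. For each $U\subset E$ choose $\eta^U\in P$ with $\eta_az_a=K^2$ on $U$ and $\eta_az_a=0$ elsewhere. Its level is at most $K^3$. Define the linear map

$$\Lambda\eta=K^{-3/2}\big(\eta_E,(T\eta)_E\big).$$

Apply Proposition 5.6 at the scales $K$ and $LK$, with $X'$ the unit ball of $\mathbb R^E$ and $L$ a constant to be chosen.

The first application gives $\sum_{a\in E}(\eta_a^2+z_a^2)\le CK^3$ for every $\eta^U$. If $a\in U\setminus U'$, the squared distance between the pairs $(\eta_a,z_a)$ of $\eta^U$ and $\eta^{U'}$ is at least

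$$\min(\eta_a^U,z_a^U)^2\ge\frac{K^4}{(\eta^U_a)^2+(z^U_a)^2}.$$

By the Cauchy–Schwarz inequality, $|\Lambda\eta^U-\Lambda\eta^{U'}|\ge c|U\setminus U'|/K$. There are $e^{cK}$ subsets of $E$ whose pairwise symmetric differences have size at least $K/4$. They give $e^{cK}$ points $\Lambda\eta^U$ at mutual distances at least $c_3$, where $c_3$ does not depend on $L$.

The second application gives $|\Lambda\eta|\le CL^{3/2}$ at levels up to $L^3K^3$. Call vertices at such levels low. At higher levels, scaling towards $0\in P$ gives

$$|\Lambda\eta|\le CL^{-3/2}\,\xi^T\eta/K^3,$$

and the same bound holds for recession directions of $P$.

Write $\eta^U$ as a convex combination of vertices plus a recession direction. Drop the latter, and replace all vertices that are not low by the vertex $0$. This changes $\Lambda\eta^U$ by at most $CL^{-3/2}$. Fix $L$ so that this is at most $c_3/5$.

We finish with Maurey's sampling argument [14]. The average of $m$ independent samples from the resulting convex combination approximates its image under $\Lambda$ with mean square error at most $CL^3/m$. So, for an absolute constant $m$, each $\Lambda\eta^U$ is within $2c_3/5$ of the image of an average of $m$ low vertices. Separated points require different $m$-tuples. Hence there are at least $e^{cK/m}$ low vertices. □

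**Proposition 6.2.** *For $C\le K\le cn$, with probability at least $1-C/K$, the polyhedron $P$ has at most $e^{CK}$ vertices of level at most $K^3$.*

*Proof. Step 1: conditioning.* Put $\lambda_a=1$ if $\hat\xi_a<2K$. Otherwise let $\lambda_a$ be the power of 2 with $\lambda_aK\le\hat\xi_a<2\lambda_aK$. These inequalities confine $\hat\xi$ to a box. Define

$$\ell_a=1+\log\lambda_a,\qquad|\zeta|_*^2=\sum_a\big(\lambda_a^{-3/2}+K/n\big)\zeta_a^2,$$

$$X=\Big\{u:\ |u|\le1,\ \sum\ell_a|u_a|\le\sqrt K\Big\}.$$

With probability at least $1-C/K$ the following hold:

1. $\sum_a1/(\lambda_a\ell_a^2)\le CK$;
2. $|\nabla H|\le C/\sqrt n$ on the box;
3. $TX$ can be covered by $e^{CK}$ balls of radius $C$ in the norm $|\cdot|_*$.

Property 1 follows from Lemma 5.4(a),(b). Every $u$ in the box satisfies $\hat\xi_a/2-K\le u_a\le2\hat\xi_a+2K$, so $\mu(u)\ge1/8$ and $|u|\le Cn^{3/2}$. Since $\|\mathcal L\|\le4$, differentiation gives property 2.

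By property 1 and (5), both $X$ and the dual unit ball of $|\cdot|_*$ are $K$-narrow up to an absolute factor. Use (6) and Lemma 5.5 with $t=K$. On $X$ the last two terms of (6) have bounded $*$-norm, and $|R^T\Psi_K^Th|_*\le C\sqrt K|h|$ for all $h$. The set $h_K(X)$ lies in an ellipsoid with semiaxes $C\sqrt K/\sigma_j$, each taken twice. By Lemma 5.4(c), this ellipsoid is covered by

$$\prod_{\sigma_j\le K}(CK/\sigma_j)^2\le e^{CK}$$

Euclidean balls of radius $K^{-1/2}$. This proves property 3.

The three properties depend only on $(A^0,S,\lambda)$. The probabilities in Steps 3 and 4 are conditional on these data, assumed to have the three properties.

*Step 2: the form of a low vertex.* A vertex $\eta$ is determined by its support $U$ and a set $V$ such that $z_V=0$ and $T_{VU}$ is square and invertible. Put $u=\mu\eta/K^{3/2}$ and $\beta=\hat\xi/K^{3/2}$, so that $(\beta+Tu)_V=0$.

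Outside an event of probability $C/K$, Proposition 5.6 gives $|u|\le C$ and $|\beta_V|_*\le|Tu|_*\le C$ for all vertices of level at most $K^3$. Only $CK$ indices have $\lambda_a=1$, and the others have $\beta_a\ge\lambda_a/\sqrt K$. Consequently

$$\sum_{b\in V}\lambda_b^{1/2}\le CK,\qquad\sum_{b\in V}\lambda_b^2\le Cn,\tag{9}$$

and the bound on the level gives

$$u\ge0,\qquad\sum_a\lambda_au_a\le C\sqrt K.\tag{10}$$

Let $\mathcal V$ be the family of all sets satisfying (9). Each has at most $CK$ elements, and

$$|\mathcal V|\le e^{CK}\prod_a\big(1+e^{-\sqrt{\lambda_a}}\big)\le e^{C'K}.$$

Call $u$ *admissible* if it satisfies (10) and $(\beta+Tu)_V=0$ for some $V\in\mathcal V$ with $|V|=|\operatorname{supp}u|$. It remains to show that admissible vectors have at most $e^{CK}$ different supports.

*Step 3: a probability estimate.* Fix $V\in\mathcal V$ with $|V|=m$, and condition also on the coordinates of $\hat\xi$ outside $V$. By (9), $\hat\xi_V$ ranges over a box of diameter at most $CK\sqrt n$. On this box $H$ varies by at most $CK$. By Proposition 5.2, the density of $(\beta_b/\lambda_b)_{b\in V}$ is at most $e^{CK}K^{m/2}$. The unit ball of $\mathbb R^m$ has volume at most $e^{\pi K}K^{-m/2}$. Hence, for every fixed $\zeta$ and $r>0$,

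$$\mathbb P\big(|(\beta+\zeta)_V|_*\le r\big)\le e^{CK}r^m.\tag{11}$$

Let $0<r\le1$. Call an index $a\in\operatorname{supp}u$ *visible* if $u_a\ge r/(\ell_a\sqrt K)$, and *hidden* otherwise. We claim that, for a given set $U_0$ and $d\ge0$, the probability that some admissible vector has visible set $U_0$ and at least $d$ hidden indices is at most

$$e^{CK}\,r^d\prod_{a\in U_0}\frac{\ell_a}{\lambda_a}.\tag{12}$$

To see this, round each $u_a$ down to a multiple $k_ar/(\ell_a\sqrt K)$. The error lies in $CrX$, since $u$ has at most $CK$ nonzero coordinates. The integers $k_a$ are positive exactly on $U_0$, and $\sum k_ar\lambda_a/\ell_a\le CK$ by (10). So the number of possible rounded vectors is at most

$$e^{CK}\prod_{a\in U_0}\sum_{k\ge1}e^{-kr\lambda_a/\ell_a}\le e^{CK}r^{-|U_0|}\prod_{a\in U_0}\frac{\ell_a}{\lambda_a}.$$

For each rounded vector, property 3 places $Tu$ within $*$-distance $Cr$ of one of $e^{CK}$ fixed points. Summing (11) over these points and over $V\in\mathcal V$ with $|V|\ge|U_0|+d$ proves (12).

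*Step 4: summation.* By property 1, for every $s\ge0$,

$$\sum_{U_0:\ \sum_{U_0}\log\ell_a\le s}\ \prod_{a\in U_0}\frac{\ell_a}{\lambda_a}\le e^{3s}\prod_a\Big(1+\frac1{\lambda_a\ell_a^2}\Big)\le e^{3s+CK}.\tag{13}$$

Take $r=e^{-i}$ for an integer $i\ge1$. By (10), a visible set satisfies $\sum_{U_0}\lambda_a/\ell_a\le CKe^i$. Since $\lambda_a=e^{\ell_a-1}$, at most $CKe^{-i}$ of its indices have $\ell_a>4i$. Also $\log\ell_a\le\log(4i)+e^{-i}\lambda_a/\ell_a$, so

$$\sum_{a\in U_0}\log\ell_a\le CK\log(2i).$$

Use (12) and (13) with $d=C_3K\log(2i)/i$. For $C_3$ large, the probability that some admissible vector has at least $d$ hidden indices is at most $(2i)^{-K}$. The sum of these probabilities over $i$ is at most $C2^{-K}$.

Outside these events, every admissible support $U$ has at most $CK\log(2i)/i$ indices with $\ell_a>4i$, for every $i$. Therefore

$$\sum_{a\in U}\log\ell_a\le|U|\log4+\sum_{i\ge1}\frac{\#\{a\in U:\ell_a>4i\}}{i}\le CK.\tag{14}$$

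Finally, let $r\to0$ in (12) with $d=0$. It shows that a given $U$ is an admissible support with probability at most $e^{CK}\prod_U\ell_a/\lambda_a$. By (13), the expected number of admissible supports satisfying (14) is at most $e^{CK}$. Markov's inequality completes the proof. □

*Proof of Theorem 3.1.* For $C\le K\le cn$, combine Corollary 5.3 with Propositions 6.1 and 6.2, rescaling $K$ in the former. For $cn\le K\le n$, use the monotonicity of $N$ and the fact that $P$ has at most $4^n$ vertices. For bounded $K$ the assertion is vacuous after enlarging $C$. □

Now number the strategies so that $\gamma_1<\dots<\gamma_n$. Put $B^{(n)}_{ab}=(\pi^3/\sqrt2)\,T_{ab}/(\xi_a\xi_b)$, and pad this matrix with zeros.

**Proposition 6.3.** *$B^{(n)}\to B$ in distribution in the Hilbert–Schmidt norm.*

*Proof.* Let $\nu_a=\sqrt2$ on $S$ and $\nu_a=1$ on $\bar S$. By Proposition 5.1 and the law of large numbers, $k/n\to1/2$ and $\xi_a/(\nu_an\gamma_a)\to\sqrt\pi$ in probability, uniformly in $a$. For finitely many $a$ and $j$ we then have, jointly in distribution,

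$$\frac{\xi_a}{\nu_a}\to\frac{\pi}{\sqrt2}\Gamma_a,\qquad\sigma_j\to\sqrt2\,\pi\tau_j,\qquad\frac{(\psi_j)_a}{\nu_a}\to g_{ja},\qquad\frac{(\psi'_j)_a}{\nu_a}\to g'_{ja}.\tag{15}$$

The first limit is the Poisson limit for the smallest $\gamma_a$, and the second follows from convergence of the kernel. The last two hold conditionally on $(S,\gamma,\sigma)$. Indeed, the projections of the relevant coordinate vectors onto $p_S^\perp$ are asymptotically orthonormal, and finitely many rescaled entries of a uniform orthogonal matrix are asymptotically independent Gaussians.

It remains to control the tails. Condition on $(S,\gamma,\sigma)$, with $k$ and $\xi$ as in Lemma 5.4(a). Changing the sign of one $\psi_j$ preserves the law, so different terms of $M$ are uncorrelated. The fourth moments of $\psi_j^T\theta$ and $\psi_j'^T\theta$ are at most $C|\theta|^4$. Hence the terms $j>J$ of $\theta^TM\eta$ have total second moment at most

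$$C|\theta|^2|\eta|^2\sum_{j>J}\sigma_j^{-2}.\tag{16}$$

Moreover, $\mathbb E(T_0)_{ab}^2\le C/n$, and the $a$-th column of $R-I$ has norm at most $n^{-3/2}\xi_a$. So $T_{ab}-M_{ab}\to0$ in probability for fixed $a,b$, and the conditional second moment of every $T_{ab}$ is at most $C(1+\sum_j\sigma_j^{-2})$.

The point processes $(\sigma_j)$ and $(n\gamma_a)$ have bounded intensities. By Markov's inequality the sums $\sum\sigma_j^{-2}$ and $\sum\xi_a^{-2}$ are tight, and their tails beyond the $J$-th term tend to zero in probability as $n\to\infty$ and then $J\to\infty$. Thus (15) and (16) give convergence of every finite corner of $B^{(n)}$. The second moment bound makes the remaining entries negligible in Hilbert–Schmidt norm. The same estimates apply to $B$. □

*Proof of Theorem 3.2.* Under the substitution $x_a=(\sqrt2/\pi^3)\xi_a\eta_a$, the nonzero vertices of $P$ become the vertices of $B^{(n)}$. Their heights are $(\sqrt2/\pi^3)n^{7/2}\delta_j$. By Skorokhod's theorem we may assume that $B^{(n)}\to B$ almost surely.

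The vector $\Gamma_V$ has a density and is independent of $Z$. So, almost surely, it is not in the column span of $Z_{VU}$ for any finite sets with $|U|<|V|$. This gives the following property:

$(*)$ for finitely supported $x$, the vector $\mathbf 1+Bx$ has at most $|\operatorname{supp}x|$ zeros.

Fix $t$, and consider vertices of height at most $t$, either of $B$ or of $B^{(n)}$ with $n$ large. Outside a fixed finite set of rows, all entries are smaller than $1/(2t)$ in absolute value. Hence only finitely many sets $V$ occur.

The supports $U$ are bounded too. Otherwise, pass to a sequence along which $V$ is fixed, the nonzero coordinates converge, and each support index is constant or tends to infinity. The columns with index tending to infinity contribute nothing in the limit. We obtain $x$ with $(\mathbf 1+Bx)_V=0$ and $|\operatorname{supp}x|<|V|$, contrary to $(*)$. In particular, $B$ has finitely many vertices of height at most $t$.

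By $(*)$, a limit of vertices of $B^{(n)}$ with a fixed pair $(U,V)$ has support exactly $U$ and tight set exactly $V$. The matrix $B_{VU}$ is invertible, since otherwise moving along its kernel would shrink the support. So the limit is a vertex of $B$. Conversely, at a vertex of $B$ the inequalities outside $V$ are uniformly strict. It is therefore the limit of exactly one vertex of $B^{(n)}$. This proves convergence of the ordered heights. Every $\Delta_j$ is finite almost surely, because $n^{7/2}\delta_j$ is tight by Theorem 3.1.

At any vertex a tight row gives $1\le\max|B_{ab}|\cdot\sum x_a$. By skew-symmetry some entry equals $-\max|B_{ab}|$, and the vertex supported on its column attains equality. Hence $\Delta_1=1/\max|B_{ab}|$. □

*Proof of Corollary 3.3.* Apply Theorem 3.1 to all $K=2^iK_0\le n$. The total failure probability is at most $2C/K_0$. Choosing the smallest such $K$ with $e^{cK}\ge j$ gives the upper bound. If $j>e^{CK_0}$, choosing the largest such $K$ with $e^{CK}<j$ gives the lower bound. For the remaining $j$, use $\delta_j\ge\delta_1$ and Theorem 3.2. □

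## 7. Description of an Algorithm. Some Examples

In [1] equation (1) is followed until the height has dropped. Following it a little longer gives a polynomial bound on the time.

```
1  descend from y to a deadlock, and call it y;
2  while ( f(y) > 0 ) {
3      follow (1) from y for time 2/f(y);
4      descend to a deadlock, and call it y;
5  }
```

**Corollary 7.1.** *Start this algorithm from the uniform strategy of a Gaussian game. For every $\kappa>0$ and all large $n$, with probability at least $1-\kappa$, it reaches the exact optimal strategy in continuous time at most $C_\kappa n^{7/2}$, executing row 3 at most $3\log_2n+\log_2\log n$ times.*

*Proof.* Each repetition at least halves the height and starts at height at least $\delta_1$. So row 3 takes total time at most $4/\delta_1$. The initial height is at most $2\sqrt{(\log n)/n}$ with probability at least $1-1/n$, and each descent takes time at most $\sqrt2\,n$. Now apply Corollary 3.3 with $j=1$. □

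We do not claim that this time bound is sharp, or that it holds for the original stopping rule.

**Example 1.** The first test of [1] has

$$A=\begin{pmatrix}0&1&-2&3\\-1&0&-1&0\\2&1&0&-1\\-3&0&1&0\end{pmatrix},\qquad y_0=(0.1,\ 0,\ 0.6,\ 0.3),\qquad p=\big(\tfrac16,0,\tfrac12,\tfrac13\big).$$

The four edges from $p$ end at $(\frac16,0,\frac56,0)$, $(0,\frac12,\frac13,\frac16)$, $(0,0,\frac12,\frac12)$ and $(\frac23,0,0,\frac13)$. Their heights are $\frac13,\frac13,\frac12$ and $1$. The lowest non-optimal vertex is adjacent to the optimum, so $\delta_1=\frac13$. Since $f(y_0)=0.3<\delta_1$, the descent alone must solve the game, as was observed in [1].

**Example 2.** In a Gaussian game, for fixed $1/2\le\nu<7/2$, there are $\exp\big(\Theta(n^{(7-2\nu)/6})\big)$ deadlocks of height at most $n^{-\nu}$, with probability tending to 1. Polynomially many deadlocks lie below height $n^{-7/2}\log^3n$, and superpolynomially many lie below any height of larger order. Thus the termination argument of [1], which visits each deadlock at most once, gives a polynomial bound on the number of remaining alternations only from heights $O(n^{-7/2}\log^3n)$.

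The random test of [1] uses bounded entries. Our proofs rely on orthogonal invariance, and we have not proved the theorems for non-Gaussian entries.
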